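# Short Proofs and Corrected Guarantees for Compressed Bayesian Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casarin, Craiu and Wang support compressed Bayesian tensor regression with a posterior contraction theorem and a Johnson–Lindenstrauss inequality for mode-wise projections. Neither can be proved as stated: we give a counterexample to each. We then prove corrected versions by elementary arguments. Posterior contraction holds, with the claimed radius and a smaller probability bound, once the compressed model is assumed to approximate the truth. For Gaussian regression the proof is one application of Hölder's inequality, and it needs no tests, covering numbers or sieves. The embedding inequality holds once the product of the compressed dimensions is replaced by the reciprocal of the sum of their reciprocals. Its proof is a Chernoff bound for a stopped martingale, with explicit constants that are uniform in the number of modes.

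**Keywords:** Hölder's inequality, Johnson–Lindenstrauss lemma, posterior consistency, random projection, tensor regression

## 1 Introduction

Random projection is an inexpensive way to reduce a large set of covariates before fitting a model. Its usual justification is the Johnson–Lindenstrauss (JL) lemma, which Achlioptas (2003) proved for matrices with three-valued entries. Guhaniyogi & Dunson (2015) used such projections in Bayesian regression, and Casarin et al. (2025, 2026) extended the approach to tensor covariates.

In this paper we examine the two guarantees of Casarin et al. as formulated in their 2026 presentation: its Main Result on posterior consistency and its Theorem 1 on mode-wise projection. **Both are false as stated, so the results proved here are corrections of the original statements.**

Posterior rates are usually derived from the theory of Ghosal et al. (2000). Casarin et al. use the version in Jiang (2007), which rests on exponentially powerful tests and requires a sieve, an entropy bound and a prior tail bound. Zhang (2006) and Bhattacharya et al. (2019) need only a prior mass condition when the likelihood is raised to a power below one. For the ordinary posterior, Walker & Hjort (2001) split the likelihood ratio into two square roots and bound one of them by its maximum. Our proof starts from their idea. The approximation error caused by compression, which is what the original statement omits, was studied for least squares by Maillard & Munos (2009).

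Mode-wise embeddings were analysed by Iwen et al. (2021). The simplest argument takes a union bound over the $N$ modes (see, e.g., Shestakov et al. 2026, Appendix C.6), at the cost of a factor $N^2$ in each compressed dimension. Ahle & Knudsen (2019) reduced this factor to order $N$ by showing that a strong moment property is stable under matrix products. The sum of reciprocal dimensions also governs the random matrix products of Hanin & Nica (2020).

Our contributions are: i) counterexamples to both statements; ii) a finite-sample posterior bound for every prior, obtained by combining the Walker–Hjort splitting with a chi-square bound and Hölder's inequality; iii) the corrected contraction theorem for the Gaussian and PARAFAC priors; iv) a stopping argument that gives the order-$N$ embedding bound with explicit constants and no product lemma for moments. Section 2 treats the model and the projection, Section 3 treats the posterior, and Section 4 concludes. All proofs are in the Appendices.

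## 2 A Compressed Bayesian Tensor Model

### 2.1 Tensor random projection

For $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_N}$, the normalized mode-wise projection is

$$\Phi\mathcal X=(q_1\cdots q_N)^{-1/2}\,\mathcal X\times_1H_1\times_2\cdots\times_NH_N. \tag{1}$$

The matrices $H_m\in\mathbb R^{q_m\times p_m}$ have mutually independent entries, equal to $\pm\sqrt\psi$ with probability $1/(2\psi)$ each and to $0$ otherwise, where $\psi\ge1$. Norms of tensors are Frobenius norms. The scaling is that of Casarin et al. (2025), and it gives $E\|\Phi\mathcal X\|^2=\|\mathcal X\|^2$.

The generalized tensor random projection (GTRP) may also project several modes jointly or leave a mode unchanged. The first operation reduces to (1) by merging those modes, and the second omits a factor from (1).

### 2.2 Model properties

Theorem 1 of Casarin et al. (2026) asserts that, for any set $\mathbb X$ of $n$ tensors,

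$$(1-\epsilon)\|\mathcal U-\mathcal V\|^2\le\|\Phi\mathcal U-\Phi\mathcal V\|^2\le(1+\epsilon)\|\mathcal U-\mathcal V\|^2\quad\text{for all }\mathcal U,\mathcal V\in\mathbb X \tag{2}$$

with probability at least $1-n^{-\beta}$, provided that

$$q_1\cdots q_N\ge q_0:=(4+2\beta)\left(\frac{\epsilon^2}{3^N-1}-\frac{(3^{N+1}-2)\epsilon^3}{3(3^N-1)^3}\right)^{-1}\log n .$$

The presentation uses a different scalar factor in (1). The following obstruction applies to every choice of that factor.

**Proposition 1** (Failure of the product condition). *Let $0<\epsilon<1$ and $p_1\ge n>3^{q_1}$. There is a set of $n$ tensors for which (2) fails for every realization of $H_1,\dots,H_N$.*

For $N\ge2$, taking $q_1=1$, $n=4$ and $q_2$ large shows that no lower bound on the product suffices. Equal dimensions do not help, since $q_m=\lceil q_0^{1/N}\rceil=O((\log n)^{1/N})$ gives $3^{q_1}<n$ for large $n$. The appropriate quantities are

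$$q_*=\Big(\sum_{m=1}^N\frac1{q_m}\Big)^{-1},\qquad s=\max\Big\{1,\frac{\psi-1}2\Big\}.$$

**Theorem 2** (JL inequality for mode-wise projection). *Let $0<\epsilon<1$ and $\beta>0$. Put $\delta=\epsilon$ if $N=1$, and $\delta=\epsilon/(1+\epsilon)$ otherwise. For any set of $n$ tensors, (2) holds with probability at least $1-n^{-\beta}$ whenever*

$$q_*\ge\frac{s\,(4+2\beta)}{\delta-\log(1+\delta)}\,\log n. \tag{3}$$

The theorem extends to every GTRP, with jointly projected modes counted as one and unchanged modes omitted from $q_*$.

**Remark 1.** Let $\psi\le3$. Since $\delta-\log(1+\delta)\ge\delta^2/2-\delta^3/3$, the case $N=1$ recovers Achlioptas's bound. For $N\ge2$ we have $\delta^2/2-\delta^3/3=\epsilon^2(3+\epsilon)/\{6(1+\epsilon)^3\}$. This is at least $N\epsilon^2/(3^N-1)$ if $\epsilon\le0.3$ or $N\ge4$. In those cases the original threshold $q_0$ suffices when imposed on each $q_m$. Condition (3) asks for less, as it requires dimensions of order $N$ rather than $3^N$.

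**Remark 2.** The ratio $s/q_*$ is the true scale of the variance. For $\psi\ge3$ and a unit tensor with one nonzero entry, independence gives $\operatorname{Var}\|\Phi\mathcal X\|^2=\prod_m(1+2s/q_m)-1\ge2s/q_*$.

### 2.3 Prior distributions

Let $\mathcal B\in\mathbb R^{q_1\times\cdots\times q_M}$ be the coefficient of the compressed covariate. We consider the two priors of Casarin et al.

Under the *Gaussian prior*, the entries of $\mathcal B$ are jointly centred normal. Under the *PARAFAC prior*, adapted from Guhaniyogi et al. (2017),

$$\mathcal B=\sum_{d=1}^D\gamma_1^{(d)}\circ\cdots\circ\gamma_M^{(d)},\qquad \gamma^{(d)}_{m,j}\sim\mathcal N\big(0,\tau\zeta^{(d)}w^{(d)}_{m,j}\big),$$

independently given the scales. Here $\tau$ is inverse gamma, $\zeta\sim\mathcal Dir(\alpha,\dots,\alpha)$, $w^{(d)}_{m,j}\sim\mathcal Exp((\lambda_m^{(d)})^2/2)$, and the $\lambda_m^{(d)}$ are gamma. All hyperparameters are fixed.

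We write $\vartheta\in\mathbb R^k$ for the entries of $\mathcal B$ in the first case and for those of all the margins in the second. Thus $k=\prod_mq_m$ or $k=D\sum_mq_m$.

## 3 Posterior Consistency

### 3.1 Notation and background

Let $p_n$ and $q_n$ be the numbers of covariates before and after compression. The dimensions and $D$ may depend on $n$, while $N$, $M$ and $\psi$ are fixed. We condition on the projection $\Phi$, which may be any GTRP, normalized or not. The data $\mathcal D$ consist of independent pairs with

$$y_j=\langle\mathcal B_0,\mathcal X_j\rangle+\sigma z_j,\qquad \mathcal X_j\sim\nu_{\mathcal X},\qquad z_j\sim\mathcal N(0,1)\ \text{independent of }\mathcal X_j .$$

As in the consistency analysis of Casarin et al., $\sigma$ is known, there is no intercept, covariate entries lie in $(-1,1)$, and the absolute entries of $\mathcal B_0$ sum to at most a constant $K$.

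Let $f_0$ be the true conditional density, and let $f_{\mathcal B}$ be the density of $\mathcal N(\langle\mathcal B,\Phi\mathcal X\rangle,\sigma^2)$. Put $\Delta_{\mathcal B}(\mathcal X)=\langle\mathcal B,\Phi\mathcal X\rangle-\langle\mathcal B_0,\mathcal X\rangle$. The Hellinger distance $d$ is defined by $d^2=\iint(\sqrt{f_{\mathcal B}}-\sqrt{f_0})^2\,dy\,d\nu_{\mathcal X}$, and $d_1$ denotes the chi-square divergence. With expectations under the truth,

$$1-\tfrac12d^2=E\sqrt{f_{\mathcal B}/f_0}=Ee^{-\Delta_{\mathcal B}^2/(8\sigma^2)},\qquad 1+d_1=E(f_0/f_{\mathcal B})=Ee^{\Delta_{\mathcal B}^2/\sigma^2}. \tag{4}$$

Let $0<\varepsilon_n<1$ and $n\varepsilon_n^2\to\infty$. The Main Result of Casarin et al. (2026) is

$$E\,\pi\big[d(f_{\mathcal B},f_0)>4\varepsilon_n\mid\mathcal D\big]\le4e^{-n\varepsilon_n^2/2}, \tag{5}$$

understood for large $n$. Its hypotheses, which the presentation gives mostly in words, are slow growth of the compressed dimension, bounded prior eigenvalues and approximate preservation of covariate norms. For the PARAFAC prior they also limit the growth of $\|\Phi\mathcal X_j\|$, $D$ and $k$, and the decay of $\varepsilon_n$.

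### 3.2 Posterior results

The following example meets all these hypotheses. It also meets the quantitative conditions (i)–(iii) in Theorem 3.1 of Guhaniyogi & Dunson (2015), the result that Casarin et al. extend.

**Proposition 3** (Norm preservation does not give consistency). *Let $\Phi$ be as in (1), with $N=3$ and each mode reduced from size $n$ to size $\lceil n^{1/12}\rceil$. Let $\sigma=1$ and $\varepsilon_n^2=n^{-1/2}$. Let $\mathcal X$ have independent entries uniform on $\{\pm\frac12\}$, and let $\mathcal B_0=e_1\circ e_1\circ e_1$. With probability tending to one,*

$$\max_{j\le n}\left|\frac{\|\Phi\mathcal X_j\|^2}{\|\mathcal X_j\|^2}-1\right|\le\frac1{\log n}\qquad\text{and}\qquad\inf_{\mathcal B}d^2(f_{\mathcal B},f_0)>10^{-3}.$$

*For such projections and large $n$, the left side of (5) equals one under every prior, including the standard Gaussian prior and the PARAFAC prior with fixed $D$.*

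The original proof sketch breaks down at the prior concentration condition. It bounds the prior probability that $\Delta_{\mathcal B}(\mathcal X_i)$ is small for one covariate at a time. The condition requires the same $\mathcal B$ to work for most covariates.

When prior concentration does hold, contraction follows from the next inequality. It needs no bound on the covariates or on the tails of the prior.

**Theorem 4** (Finite-sample posterior bound). *For every prior $\pi$, every $n$ and all $r,\eta>0$,*

$$E\,\pi[d>r\mid\mathcal D]\le\left\{\frac{2^{(q_n+1)/2}\,e^{-nr^2/2+n\eta}}{\pi(d_1\le\eta)}\right\}^{1/3}.$$

*In particular, if $q_n+1\le n\varepsilon_n^2$ and $\pi(d_1\le\varepsilon_n^2)\ge e^{-n\varepsilon_n^2}$, the left side of (5) is at most $e^{-n\varepsilon_n^2}$.*

We apply it under three assumptions. The first two are our quantitative forms of the original complexity and prior conditions. The third is the correction.

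**A.1** $q_n+k\log(np_n)=o(n\varepsilon_n^2)$.

**A.2** For the Gaussian prior, the covariance eigenvalues of $\vartheta$ lie in $[\underline\lambda_n,\bar\lambda_n]\subset[n^{-C},n^C]$ for a constant $C\ge1$. For the PARAFAC prior nothing is assumed, and we put $\underline\lambda_n=1/(2D)$, $\bar\lambda_n=4$ and $C=1$.

**A.3** There is a parameter $\vartheta^*$, with coefficient tensor $\mathcal B^*$, such that

$$\|\vartheta^*\|^2=o(\underline\lambda_nn\varepsilon_n^2),\qquad Ee^{2\Delta_{\mathcal B^*}^2/\sigma^2}\le1+\varepsilon_n^2/2 .$$

**Theorem 5** (Posterior consistency). *Under A.1–A.3, for either prior and all large $n$,*

$$E\,\pi\big[d(f_{\mathcal B},f_0)>4\varepsilon_n\mid\mathcal D\big]\le e^{-n\varepsilon_n^2}.$$

*In particular, (5) holds.*

Some approximation hypothesis is unavoidable. By (4), inequality (5) implies for large $n$ that some $\mathcal B$ satisfies $E(1-e^{-\Delta_{\mathcal B}^2/(8\sigma^2)})\le8\varepsilon_n^2$. Assumption A.3 asks for an error of the same order, with control of its tails and of the size of the parameter.

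For the Gaussian prior, it is enough to strengthen norm preservation so that it covers linear combinations of covariates.

**Corollary 6.** *Consider the Gaussian prior under A.1 and A.2, with $\underline\lambda_nn\varepsilon_n^2\to\infty$. Suppose that $\|\Phi\mathcal X\|\ge c\|\mathcal X\|$ on the linear span of the support of $\nu_{\mathcal X}$, for a constant $c>0$. Then (5) holds for all large $n$.*

Casarin et al. (2025) also allow generalized linear models $f(y\mid h)=\exp\{a(h)y+b(h)+c(y)\}$, where $h\in\mathbb R$ is the linear predictor. Let $a$ and $b$ be continuously differentiable with $a'\ne0$, so that the mean is $\mu=-b'/a'$. Following Guhaniyogi & Dunson (2015), put

$$G(R)=1+R\sup_{|h|\le R}|a'(h)|\sup_{|h|\le R}|\mu(h)|,\qquad \ell_n=(8\bar\lambda_nn\varepsilon_n^2)^{1/2}.$$

Let $R_n=\ell_n\sqrt{q_n}\sup_{\mathcal X}\|\Phi\mathcal X\|$, where suprema over $\mathcal X$ are taken on the support of $\nu_{\mathcal X}$.

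**Proposition 7** (Generalized linear models). *For the Gaussian prior, assume A.1, A.2 and $q_n\log G(R_n)=o(n\varepsilon_n^2)$. Assume A.3 with its second condition replaced by $\sup_{\mathcal X}|\Delta_{\mathcal B^*}|=o(\varepsilon_n)$. Then (5) holds for all large $n$.*

This extension, unlike the Gaussian case, uses a truncation and a grid.

## 4 Conclusion

A mode-wise projection preserves the distances in an arbitrary set only if every projected mode is large enough, and $q_*$ measures their combined effect. Preserving distances between observed covariates does not ensure that the compressed model can represent the regression function. When it can, contraction in Gaussian regression follows from Hölder's inequality and a lower bound on prior mass. Our positive results do not cover unknown noise variance, or the PARAFAC prior with a non-Gaussian likelihood.

## Appendix A: Proofs for Section 2

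### Proof of Proposition 1

Take $\mathcal X_i=e_i\circ e_1\circ\cdots\circ e_1$ for $i\le n$. Its image is a fixed multiple of $H_1e_i\circ H_2e_1\circ\cdots\circ H_Ne_1$. A column of $H_1$ has at most $3^{q_1}<n$ possible values, so two of these distinct tensors have the same image. ∎

### Proof of Theorem 2

*One row.* Let $h$ be a row of a projection matrix and let $Q=h^\top Sh$, where $S$ is positive semidefinite with trace one. Then $EQ=1$. We claim that, for $|t|<1/(2s)$,

$$\log Ee^{t(Q-1)}\le\Lambda(|t|),\qquad\Lambda(t):=-t-\frac{\log(1-2st)}{2s}=\sum_{l\ge2}\frac{(2s)^{l-1}t^l}{l}. \tag{6}$$

We compare moments with Gaussian ones, as in Achlioptas (2003). Put $g=(2s+1)/3\ge1$. An entry of $h$ has vanishing odd moments, and its moment of order $2l\ge2$ is $\psi^{l-1}\le g^{l-1}(2l-1)!!$. For a unit vector $u$, each nonzero term in the expansion of $E\langle h,u\rangle^{2l}$ is therefore at most $g^{l-1}$ times its standard Gaussian counterpart. Since $Q$ is a convex combination of variables $\langle h,u\rangle^2$, Jensen's inequality gives

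$$EQ^l\le g^{l-1}(2l-1)!!=\prod_{j=1}^{l-1}\frac{(2s+1)(2j+1)}3\le\prod_{j=1}^{l-1}(1+2sj).$$

The last step is $(s-1)(j-1)\ge0$. Summing the exponential series yields $Ee^{tQ}\le(1-2st)^{-1/(2s)}$, which is (6) for $t\ge0$.

For the other sign, $Y=1-Q$ satisfies $Y\le1$, $EY=0$ and $EY^2\le2s$. As in Bennett (1962), monotonicity of $(e^x-1-x)/x^2$ gives $e^{tY}\le1+tY+Y^2(e^t-1-t)$ for $t\ge0$. Hence $\log Ee^{tY}\le2s(e^t-1-t)\le\Lambda(t)$, by comparing coefficients.

*All modes.* Fix a unit tensor $\mathcal A$ and apply the matrices $H_m/\sqrt{q_m}$ in turn. Let $V_m$ be the squared norm after $m$ steps. Let $T$ be the first $m$ with $|V_m-1|>\epsilon$, or $T=N$ if there is none. The event $\{m\le T\}$ is determined by $H_1,\dots,H_{m-1}$, and on it $0<V_{m-1}\le\epsilon/\delta$.

On this event, let the columns of $U$ be the mode-$m$ fibres of the tensor after $m-1$ steps. With $h_i$ the rows of $H_m$,

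$$V_m-V_{m-1}=\frac{V_{m-1}}{q_m}\sum_{i=1}^{q_m}(h_i^\top Sh_i-1),\qquad S=UU^\top/V_{m-1}.$$

Take $0<t<1/(2s)$ and $\theta=\pm tq_*\delta/\epsilon$. Since $\Lambda(x)/x^2$ is increasing and $q_*\le q_m$, (6) gives

$$\log E\big[e^{\theta(V_m-V_{m-1})\mathbf 1\{m\le T\}}\mid H_1,\dots,H_{m-1}\big]\le q_m\Lambda\Big(\frac{tq_*}{q_m}\Big)\le\frac{q_*^2}{q_m}\Lambda(t).$$

Successive conditioning yields $Ee^{\theta(V_T-1)}\le e^{q_*\Lambda(t)}$. Apply Markov's inequality for both signs, with $2st=\delta/(1+\delta)$:

$$P(|V_N-1|>\epsilon)\le P(|V_T-1|>\epsilon)\le2e^{-q_*\{t\delta-\Lambda(t)\}}=2\exp\Big[-\frac{q_*}{2s}\{\delta-\log(1+\delta)\}\Big].$$

By (3) this is at most $2n^{-2-\beta}$. A union bound over the $\binom n2$ normalized differences finishes the proof. ∎

## Appendix B: Proofs for Section 3

### Proof of Proposition 3

Here $q_*\ge n^{1/12}/3$. The first assertion follows from Theorem 2, applied conditionally to $\{0,\mathcal X_1,\dots,\mathcal X_n\}$ with $\epsilon=1/\log n$ and $\beta=1$.

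Let $P_\Phi$ be the orthogonal projector onto the range of $\Phi^\top$. Its trace is at most $q_n$. Its diagonal entries have equal expectations, because the columns of each $H_m$ are exchangeable. Thus $E\|P_\Phi\mathcal B_0\|^2\le q_n/p_n$, and $\|P_\Phi\mathcal B_0\|^2\le\frac12$ with probability at least $1-2q_n/p_n\to1$.

Fix such a $\Phi$. For every $\mathcal B$, the variable $\Delta_{\mathcal B}=\langle\Phi^\top\mathcal B-\mathcal B_0,\mathcal X\rangle$ is a weighted sum of independent signs. Therefore

$$E\Delta_{\mathcal B}^2=\tfrac14\|\Phi^\top\mathcal B-\mathcal B_0\|^2\ge\tfrac14(1-\|P_\Phi\mathcal B_0\|^2)\ge\tfrac18,\qquad E\Delta_{\mathcal B}^4\le3(E\Delta_{\mathcal B}^2)^2 .$$

The Paley–Zygmund inequality states that $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$ for $Z\ge0$. It gives $P(\Delta_{\mathcal B}^2\ge1/16)\ge1/12$. By (4), $d^2\ge(1-e^{-1/128})/6>10^{-3}$. ∎

### Proof of Theorem 4

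Let $L_{\mathcal B}=\prod_j(f_{\mathcal B}/f_0)(y_j\mid\mathcal X_j)$. Given the covariates, all the vectors $v_{\mathcal B}=(\Delta_{\mathcal B}(\mathcal X_j)/\sigma)_{j\le n}$ lie in one subspace of dimension at most $q_n+1$. Let $\tilde z$ be the projection of the noise vector $z$ onto it. Completing the square,

$$\log L_{\mathcal B}=\langle v_{\mathcal B},\tilde z\rangle-\tfrac12\|v_{\mathcal B}\|^2\le\tfrac12\|\tilde z\|^2 .$$

Bayes' formula therefore gives

$$\pi[d>r\mid\mathcal D]\le\underbrace{e^{\|\tilde z\|^2/4}}_{F_1}\cdot\underbrace{\int_{d>r}L_{\mathcal B}^{1/2}\,d\pi}_{F_2}\cdot\underbrace{\Big(\int L_{\mathcal B}\,d\pi\Big)^{-1}}_{F_3}.$$

We bound the mean of each factor.

1. Conditionally, $\|\tilde z\|^2$ is chi-square with at most $q_n+1$ degrees of freedom. Hence $EF_1\le2^{(q_n+1)/2}$.
2. By (4), $EL_{\mathcal B}^{1/2}=(1-d^2/2)^n$. Hence $EF_2\le e^{-nr^2/2}$.
3. Put $S=\{d_1\le\eta\}$, and assume $\pi(S)>0$, since otherwise there is nothing to prove. Cauchy–Schwarz gives $F_3\le\pi(S)^{-2}\int_SL_{\mathcal B}^{-1}d\pi$. By (4), $EL_{\mathcal B}^{-1}=(1+d_1)^n$. Hence $EF_3\le e^{n\eta}/\pi(S)$.

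A probability is at most its cube root, so Hölder's inequality yields

$$E\,\pi[d>r\mid\mathcal D]\le E\big[(F_1F_2F_3)^{1/3}\big]\le(EF_1\cdot EF_2\cdot EF_3)^{1/3}.$$

This is the first assertion. For the second, take $r=4\varepsilon_n$ and $\eta=\varepsilon_n^2$, and note that $(\frac12\log2-8+1+1)/3<-1$. ∎

### Proof of Theorem 5

By Theorem 4 and A.1, it suffices to show that $\pi(d_1\le\varepsilon_n^2)\ge e^{-o(n\varepsilon_n^2)}$. Consider the cube

$$\mathcal C=\{\|\vartheta-\vartheta^*\|_\infty\le\rho\},\qquad\rho=(np_n)^{-C'}.$$

The entries of $\Phi\mathcal X$ are bounded by $\psi^{N/2}p_n$. Each entry of $\mathcal B$ is either a coordinate of $\vartheta$ or a sum of $D\le k$ products of $M$ coordinates. Moreover, $q_n$, $k$ and $\|\vartheta^*\|$ are bounded by powers of $n$. For a large enough constant $C'$ we thus have $k\rho^2\le\underline\lambda_n$, and $|\Delta_{\mathcal B}-\Delta_{\mathcal B^*}|\le1/n$ throughout $\mathcal C$. By (4) and A.3, on $\mathcal C$ and for large $n$,

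$$1+d_1\le e^{2/(n\sigma)^2}\,Ee^{2\Delta_{\mathcal B^*}^2/\sigma^2}\le1+\varepsilon_n^2 .$$

Bounding its density from below, a centred Gaussian law with covariance eigenvalues in $[\underline\lambda_n,n^C]$ gives $\mathcal C$ mass at least

$$(2\rho)^k\,(7n^C)^{-k/2}\exp\{-(\|\vartheta^*\|^2+k\rho^2)/\underline\lambda_n\}=e^{-o(n\varepsilon_n^2)}. \tag{7}$$

This settles the Gaussian prior.

For the PARAFAC prior, write $\zeta^{(d)}=g_d/\sum_{d'}g_{d'}$ with independent $\mathcal Ga(\alpha,1)$ variables $g_d$. There are at most $4k$ variables $\tau$, $g_d$, $\lambda_m^{(d)}$ and $w_{m,j}^{(d)}$. Drawing them in this order shows that they all lie in $[1,2]$ with probability at least $c^{4k}=e^{-o(n\varepsilon_n^2)}$, where $c>0$ depends only on the hyperparameters. Given any such values, $\vartheta$ has independent centred Gaussian coordinates with variances in $[1/(2D),4]$, so (7) applies. ∎

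### Proof of Corollary 6

Let $\mathbb V$ be the span of the support. The linear functional $\Phi\mathcal X\mapsto\langle\mathcal B_0,\mathcal X\rangle$ is well defined on $\Phi\mathbb V$ and has norm at most $K/c$. It is therefore represented by a tensor $\mathcal B^*$ with $\|\mathcal B^*\|\le K/c$ and $\Delta_{\mathcal B^*}=0$ on $\mathbb V$. Thus A.3 holds, and Theorem 5 applies. ∎

### Proof of Proposition 7

The bounds on $EF_2$ and $EF_3$ in the proof of Theorem 4 do not use normality. We need to check prior concentration and replace $F_1$.

*Prior concentration.* Write $b=-\kappa\circ a$. The cumulant function $\kappa$ is smooth and convex on the open interval $a(\mathbb R)$. With $\theta=a(h)$ and $\theta_0=a(h_0)$,

$$\log\int\frac{f(y\mid h_0)^2}{f(y\mid h)}\,\nu_y(dy)=\kappa(2\theta_0-\theta)+\kappa(\theta)-2\kappa(\theta_0)=O\big((h-h_0)^2\big)$$

as $h-h_0\to0$, uniformly in $|h_0|\le K$. Here $\nu_y$ is the dominating measure. On the cube $\mathcal C$ above, $\sup_{\mathcal X}|\Delta_{\mathcal B}|=o(\varepsilon_n)$, so $d_1\le\varepsilon_n^2$ there. By (7), $EF_3\le e^{2n\varepsilon_n^2}$ for large $n$.

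*Truncation.* Let $\Omega=[-\ell_n,\ell_n]^{q_n}$. The Gaussian tail bound gives $\pi(\Omega^c)\le2q_ne^{-4n\varepsilon_n^2}$. A probability is at most its square root and $EL_{\mathcal B}=1$, so Cauchy–Schwarz yields

$$E\,\pi[\Omega^c\mid\mathcal D]\le\{\pi(\Omega^c)\,EF_3\}^{1/2}\le\sqrt{2q_n}\,e^{-n\varepsilon_n^2}. \tag{8}$$

*The first factor.* Divide $\Omega$ into $J^{q_n}$ equal cubes, where $J=\lceil4n^2G(R_n)\rceil$. On any one of them, $\langle\mathcal B,\Phi\mathcal X_j\rangle$ ranges over an interval $[u,v]\subset[-R_n,R_n]$ of length at most $2R_n/J$. Hence

$$\omega:=\{a(v)-a(u)\}\{\mu(v)-\mu(u)\}\le n^{-2}.$$

The derivative of $\log f$ in the natural parameter is $y-\mu(h)$. On $[u,v]$ it either keeps one sign or is bounded in absolute value by $|\mu(v)-\mu(u)|$. In both cases,

$$f(y\mid h)\le e^\omega\max\{f(y\mid u),f(y\mid v)\}.$$

The sum of the two Kullback–Leibler divergences between the endpoint densities is $\omega$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the right side integrates to at most $e^\omega(1+\sqrt\omega)\le e^{2/n}$. Multiplying over observations and summing over cubes gives $E\sup_\Omega L_{\mathcal B}\le e^2J^{q_n}$.

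Thus $F_1=\sup_\Omega L_{\mathcal B}^{1/2}$ satisfies $EF_1\le eJ^{q_n/2}=e^{o(n\varepsilon_n^2)}$. The Hölder step of Theorem 4 now gives

$$E\,\pi[\Omega\cap\{d>4\varepsilon_n\}\mid\mathcal D]\le e^{-(2-o(1))n\varepsilon_n^2}.$$

Adding (8) proves (5). ∎
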